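# THE EXACT ORDER OF THE LOSS IN THE CYCLE TEST FOR TENSIONS IN A COMPACT CONNECTED LIE GROUP

Claude

*Autonomous unpublished manuscript*

Hoàng Tụy's elementary minimax proposition [4, Theorem 1] reduces a system of linear inequalities on a product of real intervals to separate tests on the members of a finite "scheme" (see also [13]). For the circulations of a graph, the elementary cycles form a scheme, and one obtains the classical cycle test: a potential whose differences along the edges lie in prescribed intervals exists as soon as one exists on every cycle.

In [4] this test is applied to colouring by reducing the potential modulo $k$. In fact, on a directed cycle the intervals $[1,k-1]$ used there pass the test only modulo $k$. One is thus led to ask how much of the proposition survives for arcs of a circle, as in periodic scheduling [14], or for balls in a group of rotations, as in synchronization [7].

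We determine the order of the factor by which the radii of the balls must be multiplied, in the worst case, for the test to become sufficient on graphs with $n$ vertices. For a nontrivial compact connected Lie group with a bi-invariant Riemannian metric, **the factor has order $n^{1/2}$ if the group is not simply connected, and order $n^{1/4}$ if it is**. The constants depend on the group and its metric. The closest result known to us is that of Haney et al. [3], who found the order $n^{1/2}$ in a special case of the problem for the circle.

Section 1 states the result and constructs the examples. Section 2 proves an existence theorem which shows that no example is worse. In section 3 we find the minor-closed classes of graphs on which the factor is bounded, and deduce that the lower bounds persist under much stronger tests.

## 1. THE CYCLE TEST IN A GROUP AND A LOWER BOUND FOR ITS LOSS

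Let $\Gamma$ be a connected Lie group of positive dimension with a bi-invariant Riemannian metric, and let $d$ be the distance. Graphs are finite and loopless, and may have parallel edges. Each edge is taken with both orientations $e,\bar e$.

A *system* on a graph $G$ with vertex set $V$ assigns to every oriented edge a centre $c_e\in\Gamma$ and a radius $r_e\ge0$, with $c_{\bar e}=c_e^{-1}$ and $r_{\bar e}=r_e$. For a walk $W=e_1\dots e_\ell$ put $c(W)=c_{e_1}\cdots c_{e_\ell}$ and $r(W)=\sum r_{e_j}$. The system is *consistent* if

$$d(c(Z),1)\le r(Z)\quad\text{for every elementary cycle } Z. \tag{1.1}$$

A *$\lambda$-solution* is a map $v:V\to\Gamma$ such that

$$d\big(v(x)^{-1}v(y),\,c_e\big)\le\lambda r_e\quad\text{for every edge $e$ from $x$ to $y$.} \tag{1.2}$$

A product of balls in $\Gamma$ is a ball whose radius is the sum of their radii. So (1.1) says precisely that every elementary cycle, taken by itself, has a 1-solution.

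The *loss* $\lambda_\Gamma(G)$ is the infimum of all $\lambda\ge1$ such that every consistent system on $G$ has a $\lambda$-solution. Let $\lambda_\Gamma(n)$ be its supremum over graphs with at most $n$ vertices. Tụy's proposition, applied to circulations, gives $\lambda_{\mathbb R}(n)=1$.

**THEOREM 1:** *With constants depending only on $\Gamma$ and its metric:*

*a) if $\Gamma$ is not simply connected, then $\lambda_\Gamma(n)=\Theta(n^{1/2})$;*

*b) if $\Gamma$ is simply connected and not abelian, then $\lambda_\Gamma(n)=\Theta(n^{1/4})$;*

*c) in the remaining case $\Gamma=\mathbb R^\nu$, one has $\lambda_\Gamma(n)\le\sqrt\nu$.*

For instance, $SO(3)$ and $SU(2)$ are locally isomorphic but have different exponents. Part c) is immediate: apply the real theorem to each coordinate.

We first reduce a) and b) to groups of matrices. By [10, Lemma 7.5], $\Gamma$ is isomorphic to $K\times\mathbb R^\nu$ with $K$ compact and connected. Definitions (1.1) and (1.2) make sense for any bi-invariant distance. If two such distances agree up to a factor $A$, then rescaling the radii shows that their losses agree up to a factor $A^2$. We may therefore use a product metric, for which

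$$\lambda_K(G)\le\lambda_\Gamma(G)\le\lambda_K(G)+\sqrt\nu .$$

It remains to study $K\ne\{1\}$. Regard $K$ as a closed subgroup of $U(N)$, lying in the space $M$ of complex $N\times N$ matrices with the Frobenius norm. This norm is submultiplicative and invariant under multiplication by unitary matrices. The distance $\|g-h\|$ on $K$ agrees with the Riemannian one up to a constant factor, and **from now on we take $d(g,h)=\|g-h\|$ on $K$.**

By the tubular neighbourhood theorem there are $\tau,\Lambda>0$ with the following property. Every point $A$ of

$$T=\{A\in M:\operatorname{dist}(A,K)\le\tau\}$$

has a unique nearest point $P(A)\in K$, and $P$ is $\Lambda$-Lipschitz on $T$. For $A\in T$ and $g\in K$ we then have

$$P(Ag)=P(A)g,\qquad \|P(A)-g\|\le2\|A-g\|. \tag{1.3}$$

Put $q=2$ if $K$ is not simply connected, and $q=4$ if it is. For a nontrivial simply connected compact Lie group, $\pi_2=0$ and $\pi_3\ne0$, by theorems of Cartan and Bott (see [1]). Hence in both cases

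$$\pi_j(K)=0\quad(0\le j\le q-2),\qquad \pi_{q-1}(K)\ne0. \tag{1.4}$$

We have to prove that $\lambda_K(n)=\Theta(n^{1/q})$.

Let $G_{q,m}$ be the grid graph on $\{0,\frac1m,\dots,1\}^q$, together with one more vertex $o$ joined to all grid points on the boundary of $Q=[0,1]^q$. It has $(m+1)^q+1$ vertices, and $G_{2,m}$ is planar.

**THEOREM 2:** *There is $\kappa>0$, depending only on $K$, such that for every $m\ge1$ the graph $G_{q,m}$ carries a consistent system with equal radii which has no $\lambda$-solution with $1\le\lambda\le\kappa m$.*

*Proof.* By (1.4) there is a continuous map $f:\partial Q\to K$ which is not null-homotopic. Approximating it within $\tau$ by a polynomial map into $M$ and applying $P$ does not change its homotopy class. So we may assume that $f$ is $L_0$-Lipschitz for the $\ell_1$ distance on $Q$, with $L_0>0$.

Give every edge the radius $L_0/m$. Put $c_e=1$ on the grid edges, and $c_e=f(x)$ on the edge from $o$ to $x$. A cycle $Z$ avoiding $o$ has $c(Z)=1$. Any other elementary cycle goes from $o$ to some $x$, follows $\ell$ grid edges to some $x'$, and returns to $o$. For it,

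$$\|c(Z)-1\|=\|f(x)-f(x')\|\le L_0\ell/m\le r(Z).$$

Thus the system is consistent.

Let $v$ be a $\lambda$-solution with $\lambda\ge1$, and put $\eta=\lambda L_0/m$. After a left translation, $v(o)=1$. Then $\|v(x)-v(y)\|\le\eta$ for neighbouring grid points, and $\|v(x)-f(x)\|\le\eta$ for grid points on $\partial Q$.

Extend $v$ multilinearly over the cells of the grid to a continuous map $u:Q\to M$. If $x$ is a corner of a cell containing $z$, then $\|u(z)-v(x)\|\le q\eta$. When $z\in\partial Q$ we can choose $x\in\partial Q$, and so

$$\|u(z)-f(z)\|\le q\eta+\eta+qL_0/m\le(2q+1)\eta .$$

Suppose that $(2q+1)\eta\le\tau$. Then $P\circ u$ is defined on all of $Q$, and $P((1-t)u+tf)$ deforms its restriction to $\partial Q$ into $f$. This would make $f$ null-homotopic. The theorem follows with $\kappa=\tau/((2q+1)L_0)$. ∎

*Remark.* For the circle this example is essentially due to Haney et al. [3, Lemma 7], who study retractions of a graph onto a cycle. Their problem corresponds to systems whose centres are trivial except on the edges at a single vertex. For that problem they also prove the upper bound $O(\sqrt n)$ [3, Theorem 6], by mapping the graph into a square and projecting away from a hole. Arbitrary centres do not supply such a map into one common square, and we shall argue differently.

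## 2. THE GENERAL EXISTENCE THEOREM

Throughout this section we fix a consistent system with values in $K$ on a connected graph $G$. Let $\rho(x,y)$ be the least value of $r(W)$ over walks from $x$ to $y$; this is a pseudo-metric on $V$. For each ordered pair choose a minimizing walk $W$ and write $c_{xy}=c(W)$.

A *$(q,\delta,D)$-partition* of a pseudo-metric space is a partition into nonempty clusters, each carrying one of $q$ colours, such that every cluster has diameter at most $D\delta$ and distinct clusters of the same colour are at distance greater than $\delta$.

**THEOREM 3:** *There are $\varepsilon,C>0$, depending only on $K$, with the following property. If $D\ge0$ and $(V,\rho)$ has a $(q,\delta,D)$-partition for $\delta=\varepsilon/(D+1)$, then the system has a $C(D+1)$-solution.*

We shall solve the system near each cluster and then join the local solutions. With $q$ colours, the joining takes place over a complex of dimension at most $q-1$, where (1.4) leaves no obstruction. Three lemmas are needed.

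**LEMMA 1:** *Every closed walk satisfies $\|c(W)-1\|\le r(W)$. Consequently, walks $W,W'$ with the same initial and final vertices satisfy $\|c(W)-c(W')\|\le r(W)+r(W')$.*

*Proof.* A nonempty closed walk can be written $W=W_1ZW_2$, where $Z$ is an elementary cycle or an edge followed by its reverse. By invariance,
$$\|c(W)-c(W_1W_2)\|=\|c(Z)-1\|\le r(Z).$$
Induction on the number of edges gives the first assertion. For the second, apply it to $W$ followed by the reverse of $W'$. ∎

We shall twice use the following inequality, valid for nonzero vectors in any normed space:

$$\Big\|\frac{w}{\|w\|}-\frac{w'}{\|w'\|}\Big\|\le\frac{2\|w-w'\|}{\|w\|}. \tag{2.1}$$

**LEMMA 2:** *Let $0<\varepsilon\le\tau/3$. There is $L$, depending only on $K$ and $\varepsilon$, such that for every vertex $a$ there is a map $s:\{x:\rho(a,x)\le\varepsilon\}\to K$ with*

$$\|s(x)-c_{ax}\|\le6\varepsilon,\qquad \|s(y)-s(x)c_e\|\le Lr_e \tag{2.2}$$

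*for all $x,y$ in its domain and all edges $e$ from $x$ to $y$.*

*Proof.* For $\rho(a,x)\le\varepsilon$ and $g\in K$ put

$$h_x(g)=\inf_W\big(\|g-c(W)\|+r(W)\big),$$

where $W$ runs over all walks in $G$ from $a$ to $x$. This function of $g$ is 1-Lipschitz. We claim that

$$\big|h_x(g)-\|g-c_{ax}\|\big|\le\varepsilon,\qquad |h_y(gc_e)-h_x(g)|\le r_e. \tag{2.3}$$

The chosen minimizing walk gives $h_x(g)\le\|g-c_{ax}\|+\varepsilon$. Lemma 1 gives $\|c(W)-c_{ax}\|\le r(W)+\varepsilon$ for every $W$, whence $h_x(g)\ge\|g-c_{ax}\|-\varepsilon$. The second inequality in (2.3) follows by appending $e$ or $\bar e$ to a walk.

Let $w_x=(2\varepsilon-h_x)_+$, and integrate with respect to the Haar probability measure. By (2.3), $w_x(g)=0$ when $\|g-c_{ax}\|\ge3\varepsilon$, and

$$m_x:=\int w_x\,dg\ \ge\ \mu:=\int(\varepsilon-\|g-1\|)_+\,dg>0 .$$

Hence the mean $A_x=m_x^{-1}\int g\,w_x(g)\,dg$ satisfies $\|A_x-c_{ax}\|\le3\varepsilon$, and so lies in $T$. The invariance of the measure, together with (2.1) in $L^1(K)$ and (2.3), gives

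$$\|A_y-A_xc_e\|\le\sqrt N\int\Big|\frac{w_y(gc_e)}{m_y}-\frac{w_x(g)}{m_x}\Big|\,dg\le\frac{2\sqrt N}{\mu}\,r_e .$$

By (1.3), the map $s(x)=P(A_x)$ satisfies (2.2) with $L=2\Lambda\sqrt N/\mu$. ∎

**LEMMA 3:** *Let $\sigma$ be the simplex of probability vectors in $\mathbb R^{k+1}$ with the $\ell_1$ distance, where $1\le k\le q-1$. For every $\beta>0$ there is $\beta'$, depending only on $K$ and $\beta$, such that:*

*1) every $\beta$-Lipschitz map from $\partial\sigma$ into a normed space, bounded by $\beta$, has a $\beta'$-Lipschitz extension to $\sigma$ with the same supremum norm;*

*2) every $\beta$-Lipschitz map $\partial\sigma\to K$ has a $\beta'$-Lipschitz extension $\sigma\to K$.*

*Proof.* 1) Let $F$ be the map and $z$ the barycentre. Give the point $w=z+t(p-z)$, where $p\in\partial\sigma$ and $0\le t\le1$, the value $tF(p)$. Here $t=1-(k+1)\min_iw_i$ is a $q$-Lipschitz function of $w$. For two such points,
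$$t'\|p-p'\|\le\|w-w'\|+2|t-t'|.$$
It follows that the extension is $(3q+1)\beta$-Lipschitz.

2) By the Arzelà–Ascoli theorem, the $\beta$-Lipschitz maps $\partial\sigma\to K$ have a finite $\tau/3$-net $\{f_j\}$ in the uniform norm. Since $\pi_{k-1}(K)=0$, each $f_j$ extends continuously to a map $\sigma\to K$. Choose a polynomial map $F_j:\sigma\to M$ within $\tau/3$ of this extension.

Given $f$, take $f_j$ within $\tau/3$ of it. By 1), extend $f-F_j$ from $\partial\sigma$ to a map $E$ on $\sigma$ bounded by $2\tau/3$. Then $F_j+E$ takes its values in $T$, and $P\circ(F_j+E)$ extends $f$. Its Lipschitz constant is bounded independently of $f$, because there are only finitely many $F_j$. ∎

*Proof of Theorem 3.* The value of $\varepsilon$ will be fixed in part II.

I. Let $X_i$ $(i\in I)$ be the clusters. Choose $a_i\in X_i$, write $c_{ix}$ for $c_{a_ix}$, and put

$$U_i=\{x:\rho(x,X_i)<\delta/2\}.$$

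Every point of $U_i$ is within $\varepsilon$ of $a_i$. Sets $U_i$ of the same colour are disjoint, so $\sigma(x)=\{i:x\in U_i\}$ has at most $q$ elements.

Let $\mathcal N$ be the nerve of this covering. Its simplices are the nonempty sets $\sigma\subset I$ with $U_\sigma=\bigcap_{i\in\sigma}U_i\ne\varnothing$. We identify $\sigma$ with the set of probability vectors supported in it, and use the $\ell_1$ distance. The dimension of $\mathcal N$ is at most $q-1$.

We need the following observation.

(\*) *If a map from a subcomplex of $\mathcal N$ into a normed space is bounded by $\beta$ and is $\beta$-Lipschitz on each simplex, then it is $2\beta$-Lipschitz.*

To see this, let $\|p-p'\|=2\theta$. If $\theta=1$, use the bound on the map. Otherwise the point $p''=\min(p,p')/(1-\theta)$ shares a simplex with each of $p,p'$, and is within $2\theta$ of each.

For $b=(b_i)\in M^I$ put $\|b\|=\sum\|b_i\|$ and $\langle b,x\rangle=\sum b_ic_{ix}$, so that $\|\langle b,x\rangle\|\le\|b\|$. If $x,y\in U_\sigma$, then $\rho(x,y)\le2\varepsilon$, and Lemma 1 gives $\|c_{ix}c_{xy}-c_{iy}\|\le4\varepsilon$ for all $i\in\sigma$. Hence, for $b$ supported in $\sigma$,

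$$\operatorname{dist}(\langle b,y\rangle,K)\le\operatorname{dist}(\langle b,x\rangle,K)+4\varepsilon\|b\|. \tag{2.4}$$

We claim that there are constants $\sqrt N=\beta_0\le\dots\le\beta_{q-1}$, depending only on $K$, such that whenever $\beta_{q-1}\varepsilon\le\tau$ there is a map $b:\mathcal N\to M^I$ with the following properties on each $k$-simplex $\sigma$:

(i) $b_i(p)=0$ for $p\in\sigma$ and $i\notin\sigma$;

(ii) $b$ is bounded by $\beta_k$ and is $\beta_k$-Lipschitz on $\sigma$;

(iii) $\operatorname{dist}(\langle b(p),x\rangle,K)\le\beta_k\varepsilon$ for all $p\in\sigma$ and $x\in U_\sigma$.

At the vertex $i$ of $\mathcal N$, let $b_i$ be the identity matrix and let the other coordinates vanish.

Suppose now that $b$ is defined on the $(k-1)$-skeleton. Put $\beta=\beta_{k-1}$, take a $k$-simplex $\sigma$, and fix $x\in U_\sigma$. By (\*), both $b$ and $F(p)=\langle b(p),x\rangle$ are $2\beta$-Lipschitz on $\partial\sigma$. By (iii), $F$ stays within $\beta\varepsilon\le\tau$ of $K$.

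Extend $P\circ F$ to $\sigma$ by part 2) of Lemma 3, extend $F-P\circ F$ by part 1), and call the sum $\hat F$. Then $\hat F$ extends $F$ and stays within $\beta\varepsilon$ of $K$. By part 1), extend also $b|_{\partial\sigma}$ to a map $\hat b$ whose coordinates outside $\sigma$ vanish. Choose an index $j$ of $\sigma$ and define on $\sigma$

$$b_j=\hat b_j+\big(\hat F-\langle\hat b,x\rangle\big)c_{jx}^{-1},\qquad b_i=\hat b_i\quad(i\ne j).$$

The correction vanishes on $\partial\sigma$, so this extends the map already defined. Property (i) holds, and $\langle b,x\rangle=\hat F$.

The supremum norm and the Lipschitz constant of $b$ on $\sigma$ are at most some $\beta''$ depending only on $K$ and $\beta$, and in particular not on $\varepsilon$. By (2.4), properties (ii) and (iii) hold with $\beta_k=\beta+4\beta''$. This proves the claim.

II. Put $\beta=\beta_{q-1}$ and fix $\varepsilon=\tau/(7\beta)$. Let $b$ be the map of part I, which is $2\beta$-Lipschitz on $\mathcal N$ by (\*). Let $s_i$ be the map given by Lemma 2 for $a=a_i$. Define

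$$\varphi_i(x)=\big(1-2\rho(x,X_i)/\delta\big)_+,\qquad p(x)=\varphi(x)/\|\varphi(x)\|_1 .$$

Here $\|\varphi(x)\|_1\ge1$, and $p(x)$ is a point of $\mathcal N$ with support $\sigma(x)$. Put

$$u(x)=\sum_{i\in\sigma(x)}b_i(p(x))\,s_i(x).$$

By (2.2), $\|u(x)-\langle b(p(x)),x\rangle\|\le6\beta\varepsilon$. Together with (iii) this shows that $u(x)\in T$, so we may set $v(x)=P(u(x))$.

Let $e$ be an edge from $x$ to $y$. At most $2q$ coordinates of $\varphi(x)-\varphi(y)$ are nonzero, and each has modulus at most $2r_e/\delta$. By (2.1),
$$\|p(x)-p(y)\|\le8qr_e/\delta.$$

Write $\Delta_i=b_i(p(y))-b_i(p(x))$. An index $i\in\sigma(x)\cap\sigma(y)$ contributes

$$\Delta_i\,s_i(y)+b_i(p(x))\big(s_i(y)-s_i(x)c_e\big)$$

to $u(y)-u(x)c_e$. By (i), an index lying in only one of $\sigma(x),\sigma(y)$ contributes a term of norm $\|\Delta_i\|$. Therefore

$$\|u(y)-u(x)c_e\|\le\sum_i\|\Delta_i\|+\beta Lr_e\le\beta\Big(\frac{16q}{\delta}+L\Big)r_e .$$

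Finally, $v(x)c_e=P(u(x)c_e)$ by (1.3), and so

$$\|v(x)^{-1}v(y)-c_e\|=\|v(y)-v(x)c_e\|\le\Lambda\beta\Big(\frac{16q(D+1)}{\varepsilon}+L\Big)r_e .$$

This proves the theorem with $C=\Lambda\beta(16q/\varepsilon+L)$. ∎

To apply the theorem we need partitions with $D=O(n^{1/q})$. Linial and Saks [8] studied such decompositions and obtained this order up to a logarithmic factor. The argument below, which has no such factor, is a finite version of Papasoglu's method of minimal separators for Urysohn width [12], in the form given by Nabutovsky [11].

**LEMMA 4:** *Let $R$ be a nonnegative integer with $\binom{R+q}{q}>n$. Then every pseudo-metric space $(V,\rho)$ with at most $n$ points has a $(q,\delta,2R)$-partition for every $\delta>0$.*

*Proof.* Form a graph $H$ on $V$ by joining distinct points at distance at most $\delta$. Let $B_j(x)$ and $S_j(x)$ be the balls and spheres in the graph distance of $H$, with $B_{-1}(x)=\varnothing$. Call $Y\subset V$ *small* if every component of the induced graph $H[Y]$ lies in some ball $B_R(z)$. Subsets of small sets are small.

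Let $V_0=V$. For $k=1,\dots,q$ choose $V_k\subset V_{k-1}$ of least cardinality such that $V_{k-1}\setminus V_k$ is small. Given $x\in V$ and $0\le j\le R$, compare $V_k$ with

$$V'=\big(V_k\setminus B_j(x)\big)\cup\big(V_{k-1}\cap S_j(x)\big).$$

The set $V_{k-1}\setminus V'$ is the union of $V_{k-1}\cap B_{j-1}(x)$ and $(V_{k-1}\setminus V_k)\setminus B_j(x)$. Both are small and no edge joins them, so their union is small. Minimality gives $|V_k\cap B_j(x)|\le|V_{k-1}\cap S_j(x)|$. Summing, we get

$$\sum_{i=0}^j|V_k\cap B_i(x)|\le|V_{k-1}\cap B_j(x)|\qquad(0\le j\le R).$$

If there were a point $x\in V_q$, induction on $t$ would now yield $|V_{q-t}\cap B_j(x)|\ge\binom{j+t}{t}$. For $t=q$ and $j=R$ this contradicts the hypothesis. Hence $V_q=\varnothing$, and we take the components of $H[V_{k-1}\setminus V_k]$ as the clusters of colour $k$. ∎

*Proof of Theorem 1.* Theorem 2, with the largest $m$ satisfying $(m+1)^q+1\le n$, gives $\lambda_K(n)=\Omega(n^{1/q})$. For the upper bound, treat the components of the graph separately. Lemma 4 applies with $R=\lceil(q!\,n)^{1/q}\rceil$, and Theorem 3 then gives a $C(2R+1)$-solution. The reduction in section 1 carries both bounds from $K$ to $\Gamma$. ∎

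*Remark.* Extension over the skeleta of a nerve is a standard device. Lang and Schlichenmaier [6] use it for Lipschitz extension, and Hunger [5] uses related constructions for almost flat bundles. The point of Theorem 3 is that (1.1) alone suffices for arbitrary, noncommuting centres, with a bound that is linear in $D$ and otherwise independent of the graph.

## 3. CLASSES OF BOUNDED LOSS AND THE FAILURE OF STRONGER TESTS

We shall use the following theorem of Liu [9, Theorems 1.3 and 1.4], proved independently by Distel [2], which we state in our terminology.

*For every graph $H$ there is $D$ such that the path metric of any connected graph with positive edge lengths and no $H$-minor has a $(3,\delta,D)$-partition for every $\delta>0$. If $H$ is planar, two colours suffice.*

**THEOREM 4:** *Let $\Gamma$ be a connected Lie group with a bi-invariant Riemannian metric, and let $\mathcal F$ be a minor-closed class of graphs.*

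*a) If $\Gamma$ is not simply connected, then $\lambda_\Gamma$ is bounded on $\mathcal F$ if and only if $\mathcal F$ omits some planar graph.*

*b) If $\Gamma$ is simply connected and not abelian, then $\lambda_\Gamma$ is bounded on $\mathcal F$ if and only if $\mathcal F$ omits some graph.*

*Proof.* Again we may replace $\Gamma$ by $K$. Necessity follows from Theorem 2, since in case a) the graphs $G_{2,m}$ are planar.

For sufficiency, take a consistent system on a connected graph of $\mathcal F$. Contract the edges of radius zero and discard loops. This gives a graph of $\mathcal F$ with positive edge lengths, whose path metric is the quotient of $\rho$. The quoted theorem partitions this graph using at most $q$ colours, with $D$ depending only on $\mathcal F$. The inverse images of the clusters form a $(q,\delta,D)$-partition of $(V,\rho)$, and Theorem 3 applies. ∎

Thus on planar graphs the worst loss has order $\sqrt n$ for $SO(3)$, while it is bounded for $SU(2)$.

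One might hope to reduce the loss by testing larger subgraphs as well as cycles. The upper bounds just proved limit what this can achieve.

**COROLLARY:** *Let $\Gamma$ be as in case a) or b) of Theorem 4, with $q=2$ or $q=4$ respectively. Let $H$ be a graph, assumed planar in case a). There is $\kappa'>0$, depending only on $\Gamma$, its metric and $H$, with the following property. For all $1\le s\le n$ there is a consistent system on a graph with at most $n$ vertices such that:*

*1) every subgraph with at most $s$ vertices, and every subgraph with no $H$-minor, has a 1-solution;*

*2) the whole system has no $\lambda$-solution with $1\le\lambda<\kappa'(n/s)^{1/q}$.*

*Proof.* By Theorems 1 and 4 there is $C'$ such that $\theta=C's^{1/q}$ exceeds the loss of every graph of the kinds named in 1). By Theorem 1 there is $\kappa''>0$ such that, for every $n$, some consistent system on at most $n$ vertices has no $\lambda$-solution with $1\le\lambda<\kappa''n^{1/q}$. Multiply its radii by $\theta$. Then 1) holds. A $\lambda$-solution of the new system is a $\lambda\theta$-solution of the old one, which gives 2) with $\kappa'=\kappa''/C'$. ∎

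For example, in $SU(2)$ the exact solvability of every planar subsystem still leaves a loss of order $n^{1/4}$.

*Remark.* Neither the restriction to balls nor the restriction to the scheme of cycles can simply be dropped from Theorem 1.

First, assign the three sides of a triangle in $\mathbb R^2$ to three parallel edges. Every cycle is solvable, but no dilation of the sides about their midpoints gives them a common point.

Second, the real proposition of [4] applies equally to the scheme of cuts, where it decides the existence of a circulation. For the circle $\mathbb R/\mathbb Z$ this test can lose a linear factor. Take a cubic expander on $n$ vertices, so that at least $h|S|$ edges leave each set $S$ with $|S|\le n/2$, where $h>0$ is an absolute constant. Choose centres in $\mathbb R/\mathbb Z$ with net outflow $1/n$ at every vertex. This is possible because the graph is connected and the total is $0$ modulo 1. Let all radii be $r=1/(hn)$.

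Across any cut the sum of the centres is within $\min(|S|,n-|S|)/n$ of zero, so every cut passes the test. Suppose that a circulation modulo 1 differs from the centres by at most $\lambda r$ on every edge. Subtract it from the centres and lift the differences to real numbers of modulus at most $\lambda r$. The net outflows of this real flow are congruent to $1/n$ modulo 1 and sum to zero, so one of them is at most $1/n-1$. Hence $3\lambda r\ge1-1/n$, that is, $\lambda\ge h(n-1)/3$.
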